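# Nonnegative Matrices with Prescribed Eigenvalues, Singular Values, and Entries under a Spectral Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chiang, Lin, and Jin proposed a numerical method for finding a nonnegative matrix with prescribed eigenvalues, singular values, and entries. They left the existence question open beyond order two. We prove existence theorems for data whose Perron root $\lambda_1$ is comparable to the largest singular value $\sigma_1$ and much larger than $\sigma_2$.

If $\lambda_1\ge C\sqrt n\,\sigma_2$ and only the diagonal is prescribed, with no entry too far below the mean, then the Weyl–Horn and trace conditions are necessary and sufficient. If $\lambda_1\ge C\sqrt{n\log n}\,\sigma_2$ and the data satisfy an explicit nondegeneracy condition, we can also prescribe $\Delta$ entries in every row and column, in an arbitrary pattern, for $1\le\Delta\le cn\sigma_2/\lambda_1$. In this second result the prescribed off-diagonal values are $O(\lambda_1/n)$, the diagonal is within $c\sigma_2$ of its mean, and the solution has constant row sums. The orders $\sqrt n$ and $n\sigma_2/\lambda_1$ are optimal. In both results, every real matrix with the given eigenvalues and singular values is orthogonally similar to a solution.

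## 1 Introduction

List the eigenvalues and singular values of an $n\times n$ matrix so that $|\lambda_1|\ge\dots\ge|\lambda_n|$ and $\sigma_1\ge\dots\ge\sigma_n$. Weyl [15] found that the two lists are linked by

$$
\prod_{j=1}^k|\lambda_j|\le\prod_{j=1}^k\sigma_j\quad(1\le k<n),\qquad \prod_{j=1}^n|\lambda_j|=\prod_{j=1}^n\sigma_j .\tag{1.1}
$$

Horn [9] proved the converse for complex matrices. Li and Mathias [11] proved that a real matrix with these data exists whenever (1.1) holds and the eigenvalues are closed under conjugation. If the diagonal $d_1,\dots,d_n$ is also given, Mirsky's trace condition [13] is necessary as well:

$$
\sum_{i=1}^n d_i=\sum_{j=1}^n\lambda_j .\tag{1.2}
$$

Chiang, Lin, and Jin [2] introduced a structured version of this inverse eigenvalue and singular value problem, with desired entries. We list the diagonal separately.

> **(DIESP)** The data are lists $\boldsymbol\lambda$ and $\boldsymbol\sigma$, numbers $d_i\ge0$, a set $\mathcal I$ of off-diagonal positions, and numbers $k_{ij}\ge0$ for $(i,j)\in\mathcal I$. Is there a nonnegative matrix with eigenvalues $\boldsymbol\lambda$, singular values $\boldsymbol\sigma$, diagonal $(d_i)$, and entries $k_{ij}$ on $\mathcal I$?

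Their method first computes a real matrix $A$ with the spectral data. It then searches for a solution orthogonally similar to $A$. Existence is assumed in their experiments and is studied only for $n=2$. There are two obstacles to a general theory.

- Nonnegativity is hard to achieve even when only eigenvalues are prescribed [10]. The usual constructions select a convenient matrix, such as a companion matrix or a circulant. This selection gives up control of the singular values.
- Prescribed entries may occur in every row and column. A rotation that corrects one of them then disturbs others.

Parts of the problem have been treated before. Guo [7] showed that a self-conjugate list is the spectrum of a nonnegative matrix if $\lambda_1\ge2n\max_{j\ge2}|\lambda_j|$. Ellard and Šmigoc [4] determined the possible diagonals when the non-Perron eigenvalues have nonpositive real parts. Hershkowitz [8] treated eigenvalues together with $2n-3$ entries, without a sign constraint. Wu and Lin [17] studied nonnegative matrices with given singular values and diagonal. Wu and Chu [16] considered eigenvalues, singular values, and diagonal together, again without a sign constraint.

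We show that a gap between $\lambda_1$ and $\sigma_2$ overcomes both obstacles. Throughout, $n\ge2$, the list $\boldsymbol\lambda$ is closed under conjugation, $\lambda_1>0$, and $\bar d=\frac1n\sum d_i$. Fix $L\ge1$ and suppose $\sigma_1\le L\lambda_1$. With constants $C,c>0$ depending only on $L$, **the DIESP is solvable if and only if (1.1) and (1.2) hold**, in each of the following cases.

**(a)** The set $\mathcal I$ is empty, and

$$
\lambda_1\ge C\sqrt n\,\sigma_2,\qquad d_i\ge\bar d-\Big(1-\frac1L\Big)\frac{\lambda_1}{n}\quad\text{for all }i.\tag{1.3}
$$

**(b)** The set $\mathcal I$ has at most $\Delta$ positions in each row and column, and

$$
\lambda_1\ge C\sqrt{n\log n}\,\sigma_2,\qquad 1\le\Delta\le\frac{cn\sigma_2}{\lambda_1},\qquad k_{ij}\le\frac{L\lambda_1}{n},\qquad |d_i-\bar d|\le c\sigma_2 .\tag{1.4}
$$

In addition, $\nu_+$ and $\nu_-$ are at least $n\sigma_2^2/L$, where

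$$
\nu_+=\frac12\sum_{j\ge2}(\sigma_j^2+\lambda_j^2)-\frac1n\Big(\sum_{j\ge2}\lambda_j\Big)^2,\qquad \nu_-=\frac12\sum_{j\ge2}(\sigma_j^2-\lambda_j^2).\tag{1.5}
$$

The restriction on the diagonal in (a) is automatic when $\sum d_i\le(1-1/L)\lambda_1$. In (b), the solution is $\lambda_1$ times a stochastic matrix, one of the structures for which [2] asks for a solvability condition. In both cases the second step of the method in [2] has a solution, whichever real matrix the first step returns.

The proofs rest on two theorems about orthogonal similarity of matrices that need not be normal. Section 2 makes all entries of a traceless matrix small at once. Section 3 makes the entries on a sparse pattern take exact values. Section 4 deduces (a) and (b), and Section 5 tests their hypotheses. Section 6 concludes, and the appendix proves a probabilistic estimate.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. The symmetric and skew-symmetric parts of $E$ are $E_s$ and $E_a$, and $[E,E']=EE'-E'E$. A *frame* is an $n\times2$ matrix with orthonormal columns. All matrices are real.

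## 2 Flattening by Orthogonal Similarity

A traceless matrix $B$ is orthogonally similar to one with zero diagonal; see [5]. The problem of minimizing the largest entry under unitary similarity is studied in [3]. A random orthogonal similarity gives entries of size $O(\|B\|\sqrt{\log n/n})$. In this section we remove the logarithm. All constants here are absolute, and $C$ may change from line to line.

We first construct a random vector that obeys many linear bounds and is still spread out in every direction. The tool is Fisher information. Related uses in vector balancing are due to Smirnov and Vershynin and to Guo, Fang, and Lu; see [6].

**Lemma 2.1.** *Let $a_1,\dots,a_N\in\mathbb R^s$ satisfy*

$$
|a_i|\le1,\qquad\sum_i\langle a_i,u\rangle^2\le3|u|^2\quad(u\in\mathbb R^s).\tag{2.1}
$$

*There is a symmetric random vector $x$ with $|\langle a_i,x\rangle|\le3|a_i|^{1/2}$ for all $i$, such that for every unit vector $u$ and every $\epsilon>0$,*

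$$
\mathbb E\langle u,x\rangle^2\le1,\qquad\mathbb P(|\langle u,x\rangle|\le\epsilon)\le2\epsilon .
$$

*Proof.* Discard the zero vectors. Put $\psi(y)=(1-y^4)_+^3$ and $y_i=\langle a_i,x\rangle/(3|a_i|^{1/2})$. Let $x$ have density

$$
\rho(x)\propto e^{-|x|^2/2}\prod_i\psi(y_i).
$$

The linear bounds hold on its support. The function $\psi$ is even, log-concave, and of class $C^2$. By the Brascamp–Lieb inequality [1], a density equal to $e^{-|x|^2/2}$ times an even log-concave function has covariance at most $I$. This gives the second moment bound.

Let $\phi=-\log\psi$ on $(-1,1)$. Direct calculation gives

$$
\phi''\psi=12y^2(3+y^4)(1-y^4)\le36y^2 .
$$

Also $\psi\ge1-3y^2$ on $\mathbb R$. Let $\mathbb E_i$ refer to the density with the $i$th factor omitted. The covariance bound gives $\mathbb E_iy_i^2\le|a_i|/9$, so

$$
\mathbb E\phi''(y_i)\le\frac{36\,\mathbb E_iy_i^2}{1-3\,\mathbb E_iy_i^2}\le6|a_i| .
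$$

Write $\rho=e^{-W}$ where $\rho>0$. Elsewhere, $\rho$ vanishes together with its first two derivatives. The identity $\int\partial_u^2\rho=0$ therefore yields

$$
\mathbb E(\partial_uW)^2=\mathbb E\,\partial_u^2W=1+\sum_i\frac{\langle a_i,u\rangle^2}{9|a_i|}\,\mathbb E\phi''(y_i)\le3 .
$$

If $f$ is the density of $\langle u,x\rangle$, then $2\sup f\le\int|f'|\le\mathbb E|\partial_uW|\le\sqrt3$. Hence $f\le1$, which proves the last assertion. ∎

Next we add one exact quadratic constraint.

**Lemma 2.2.** *Assume (2.1), and let $H$ be symmetric and traceless on $\mathbb R^s$. There is a random unit vector $q$ with*

$$
q^\top Hq=0,\qquad|\langle a_i,q\rangle|\le C|a_i|^{1/2}s^{-1/2}\quad\text{for all }i,
$$

*such that $\mathbb P(\langle u,q\rangle^2\ge c|u|^2/s)\ge1/3$ for every $u$. Here $0<c\le1$.*

*Proof.* The case $s=1$ is immediate. For $s\ge2$ we may assume $H\ne0$, since otherwise we can replace it by any nonzero traceless symmetric matrix.

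Split $\mathbb R^s$ into the nonnegative and negative spectral subspaces of $H$. Write $H=H_+\oplus(-H_-)$, and scale so that $\operatorname{tr}H_\pm=1$. In these subspaces, take independent vectors $x_\pm$ from Lemma 2.1, applied to the projections of the $a_i$.

Set $\epsilon=1/400$. Let $R=\sum r_ku_ku_k^\top$ be the spectral decomposition of a nonzero positive semidefinite matrix on one of the subspaces. The sum of those $r_k$ with $|\langle u_k,x_\pm\rangle|\le\epsilon$ has mean at most $2\epsilon\operatorname{tr}R$. Two applications of Markov's inequality show that

$$
\tfrac12\epsilon^2\operatorname{tr}R\le x_\pm^\top Rx_\pm\le100\operatorname{tr}R
$$

with probability at least $0.98$. Let $\Omega$ be the event that this holds for $H_+$, $H_-$, and the two identity matrices. Then $\mathbb P(\Omega)\ge0.92$. On $\Omega$, put

$$
z=\frac{x_+}{(x_+^\top H_+x_+)^{1/2}}+\frac{x_-}{(x_-^\top H_-x_-)^{1/2}} .
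$$

Then $z^\top Hz=0$. The two denominators and $|z|^2/s$ lie between positive constants. Thus $q=z/|z|$, conditioned on $\Omega$, has the first two properties.

One component of $u$, say the first, has norm at least $|u|/\sqrt2$. With probability at least $0.9$, both $\Omega$ and $|\langle u,x_+\rangle|\ge\epsilon|u|/\sqrt2$ hold. This event is invariant under $x_-\mapsto-x_-$. On at least half of it, the two terms of $\langle u,z\rangle$ therefore do not have opposite signs. The last property follows. ∎

We now choose a basis one vector at a time. The last property in Lemma 2.2 makes earlier constraints fade as the remaining subspace shrinks.

**Lemma 2.3.** *There is $\gamma>0$ with the following property. Let $B$ be traceless with $\|B\|\le1$, and let $V_0$ be a frame. There is an orthonormal basis $q_1,\dots,q_n$ such that $q_t^\top Bq_t=0$ for all $t$,*

$$
|q_s^\top Bq_t|,\ |q_t^\top Bq_s|\le Cs^{-1/2}(s/t)^\gamma\quad(s<t),
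$$

*and $|q_s^\top v|\le Cs^{-1/2}(s/n)^\gamma$ for all $s$ and both columns $v$ of $V_0$.*

*Proof.* We choose $q_n,q_{n-1},\dots,q_1$ in this order. Call $Bq_t$ and $B^\top q_t$ the vectors of index $t$. Give the columns of $V_0$ index $n+1$.

Let $P_s$ project onto the orthogonal complement of $q_{s+1},\dots,q_n$. The projections under $P_s$ of the vectors of index greater than $s$ satisfy (2.1). By induction, the compression of $B$ to this subspace is traceless. Choose $q_s$ by Lemma 2.2, with $H$ the symmetric part of that compression.

Fix a vector $a$ of index $t$, and put $r_s=|P_sa|^2$ for $s<t$. Then $r_{j-1}=r_j-\langle a,q_j\rangle^2$. Put $b=c/6$. For $1\le p\le j$, Lemma 2.2 gives

$$
\mathbb E(r_{j-1}^p\mid q_n,\dots,q_{j+1})\le r_j^p\big(\tfrac23+\tfrac13e^{-cp/j}\big)\le r_j^pe^{-bp/j}.
$$

Take $p=\sqrt t$. For $\sqrt t\le s+1\le t$, iteration gives $\mathbb E r_s^p\le((s+1)/t)^{bp}$. Hence

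$$
\mathbb P\big(r_s>\Lambda((s+1)/t)^b\big)\le\Lambda^{-\sqrt t}.
$$

Choose $\Lambda$ so that $\sum_{t\ge2}2t\Lambda^{-\sqrt t}<1$. Then some outcome avoids all these events.

For that outcome, $r_s\le2\Lambda(s/t)^{b/2}$ for all $1\le s<t$. Indeed, if $s+1<\sqrt t$, this follows from $r_s\le r_{\lceil\sqrt t\rceil-1}$. Finally, Lemma 2.2 gives $|\langle a,q_s\rangle|\le Cr_s^{1/4}s^{-1/2}$. We can take $\gamma=b/8$. ∎

The vectors chosen last may still produce large entries. We dilute them with a Haar wavelet basis, of the kind used in Soules' construction [14].

**Theorem 2.4.** *Let $B$ be a traceless $n\times n$ matrix, and let $V_0$ be a frame. There is an orthogonal $Q$ such that, for all entries,*

$$
|(QBQ^\top)_{ij}|\le\frac{C\|B\|}{\sqrt n},\qquad|(QV_0)_{ij}|\le\frac C{\sqrt n}.
$$

*Proof.* Assume $\|B\|\le1$. Split $\{1,\dots,n\}$ into two parts whose sizes differ by at most one, and repeat until only singletons remain. To each set that is split, assign a unit vector supported on it, constant on its two parts, and with sum zero. Let $f_1$ be the constant unit vector, and number the others $f_2,\dots,f_n$ by increasing depth. These vectors are orthonormal.

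A set split at depth $h\ge0$ has size $N\ge n/2^{h+1}$. Its vector has an index in $(2^h,2^{h+1}]$, and its squared entries are at most $2/N$. Therefore $|f_s(i)|\le2\sqrt{s/n}$. Moreover, $T_i=\{s:f_s(i)\ne0\}$ meets each of these dyadic intervals at most once.

Take $Q=\sum_sf_sq_s^\top$, with the basis of Lemma 2.3. The terms with $s<t$ contribute to $|(QBQ^\top)_{ij}|$ at most

$$
\frac Cn\sum_{t\in T_j}\sqrt t\sum_{s\in T_i,\ s<t}(s/t)^\gamma\le\frac Cn\sum_{t\in T_j}\sqrt t\le\frac C{\sqrt n}.
$$

The terms with $s>t$ are handled in the same way, and those with $s=t$ vanish. For a column $v$ of $V_0$, we have $|(Qv)_i|\le Cn^{-1/2}\sum_{s\in T_i}(s/n)^\gamma\le Cn^{-1/2}$. ∎

The order is optimal, since every row of an orthogonal matrix has an entry of modulus at least $n^{-1/2}$.

## 3 Prescribing Entries by Orthogonal Similarity

We now turn to exact values on a pattern. Put $\omega=\sqrt{\log n/n}$.

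**Theorem 3.1.** *For every $\delta\in(0,1)$ there are $\varepsilon,C>0$ with the following property. Suppose that:*

1. *$B$ is traceless, $\|B\|\le1$, and $\|B_s\|_F^2,\|B_a\|_F^2\ge\delta n$;*
2. *$V_0$ and $V$ are frames, and each row of $V$ has squared norm at most $1/(\delta n)$;*
3. *$J$ is a symmetric set of positions containing the diagonal, with at most $\Delta$ positions in each row;*
4. *$Z$ is traceless and supported on $J$, with $|Z_{ii}|\le\varepsilon$ and $|Z_{ij}|\le\tau$ for $i\ne j$, where $\omega\le\tau\le\varepsilon/\Delta$.*

*Then there is an orthogonal $U$ such that $UV_0=V$, the matrix $UBU^\top$ agrees with $Z$ on $J$, and*

$$
|(UBU^\top)_{ij}|\le C(\omega+\Delta\tau^2)\qquad\text{for }(i,j)\notin J .
$$

The idea is to correct a random similarity by a Newton-type iteration with a fixed approximate inverse.

In this section and the appendix, $C$ depends only on $\delta$. We choose small numbers $r,t,\eta,\varepsilon$ in this order, each depending on $\delta$ and its predecessors. Put $m=\lceil\eta n\rceil$. Since $\Delta\omega\le\varepsilon$, a small $\varepsilon$ forces $n$ to be large and $\Delta^2\le\varepsilon^2n$. In particular, $\Delta\le m$.

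For an orthogonal $Q$, put

$$
M=QBQ^\top,\qquad H=M_s,\qquad K=M_a,\qquad V_Q=QV_0,\qquad\Pi=I-V_QV_Q^\top .
$$

Let $\alpha=\|B_s\|_F^2/n$ and $\alpha'=\|B_a\|_F^2/n$. The matrices in

$$
\mathcal Y=\{H,\ K,\ H^2-\alpha I,\ K^2+\alpha'I,\ HK,\ KH\}
$$

are traceless and have norm at most one. The set $\mathcal Y$ is closed under transposition up to sign.

Let $P_S$ be the coordinate projection onto an index set $S$. Let $\mathcal B$ be the set of matrices $E$ supported on $J$ with

$$
\|E\|_F\le1,\qquad\|E\|\le\sqrt{2\Delta/m},\qquad|\operatorname{tr}E|\le\sqrt m .
$$

We call $Q$ *good* if

$$
\|P_SYP_{S'}\|,\ \|P_SYV_Q\|,\ \|P_SV_Q\|\le t\qquad(Y\in\mathcal Y,\ |S|,|S'|\le m),\tag{3.1}
$$

$$
|\langle E',YEY'\rangle|\le t\qquad(Y,Y'\in\{H,K\},\ E,E'\in\mathcal B).\tag{3.2}
$$

Probabilities refer to the uniform measure on $\mathcal Q=\{Q\in SO(n):QV_0=V\}$, a coset of $SO(n-2)$. We use the concentration inequality [12, Theorem 5.17]: if $f$ is $\ell$-Lipschitz in the Frobenius norm, then

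$$
\mathbb P(|f-\mathbb Ef|\ge z)\le2\exp\big(-(n-4)z^2/(24\ell^2)\big).\tag{3.3}
$$

The following lemma is proved in the appendix.

**Lemma 3.2.** *With probability at least $3/4$, the matrix $Q$ is good and $|M_{ij}|\le C\omega$ for all $i,j$.*

Let $\mathcal S$ be the space of traceless matrices supported on $J$. Let $\mathcal P$ set the entries outside $J$ to zero. For any matrix $E$, define the skew-symmetric matrices

$$
X_0(E)=\frac{[E_s,H]}{2\alpha}-\frac{[E_a,K]}{2\alpha'},\qquad X(E)=\Pi X_0(E)\Pi .
$$

Both maps have norm at most $2/\delta$, for the spectral norm and for the Frobenius norm. The map $X$ is our approximate inverse.

**Lemma 3.3.** *If $Q$ is good, then $\|\mathcal P[X(E),M]-E\|_F\le Ct\|E\|_F$ for all $E\in\mathcal S$.*

*Proof.* The identity $[[E,Y],Y']=EYY'+Y'YE-YEY'-Y'EY$ shows that $[X_0(E),M]-E$ is a linear combination, with bounded coefficients, of the terms

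$$
YF,\quad FY\quad(Y\in\mathcal Y),\qquad YFY'\quad(Y,Y'\in\{H,K\}),\qquad F\in\{E_s,E_a\}.\tag{3.4}
$$

Assume $\|E\|_F\le1$. Since $\mathcal P[X(E),M]-E$ lies in $\mathcal S$, it suffices to pair it with $F'\in\mathcal S$, where $\|F'\|_F\le1$.

Every row and column of $F$ and $F'$ has at most $m$ nonzero entries. Applying (3.1) column by column, or row by row, bounds $|\langle F',YF\rangle|$ and $|\langle F',FY\rangle|$ by $t$.

For the third type of term, let $S$ consist of the indices whose row or column in $F$ has squared norm greater than $2/m$. Then $|S|\le m$. Write

$$
F=P_SF+P_{S^c}FP_S+F^\flat,\qquad F^\flat=P_{S^c}FP_{S^c}.
$$

The absolute row and column sums of $F^\flat$ are at most $\sqrt{2\Delta/m}$. Also $|\operatorname{tr}F^\flat|=|\operatorname{tr}P_SF|\le\sqrt m$. Thus $F^\flat\in\mathcal B$.

By (3.1), both $\|P_SY^\top F'\|_F$ and $\|F'Y'^\top P_S\|_F$ are at most $t$. Replacing $F$ by $F^\flat$ therefore changes $\langle F',YFY'\rangle$ by at most $2t$. The same replacement for $F'$ costs another $2t$. By (3.2), $|\langle F',YFY'\rangle|\le5t$.

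Finally, (3.1) gives $\|FV_Q\|_F,\|FYV_Q\|_F\le t$. Hence $\|X_0(E)V_Q\|_F\le Ct$, and so $\|X(E)-X_0(E)\|_F\le Ct$. ∎

To control individual entries we use sign changes. A *flip* is a diagonal matrix with two entries $-1$ and all other diagonal entries $1$. If $Q$ is good and $D$ is a flip, then $DQ$ is good.

**Lemma 3.4.** *Let $f$ be $1$-Lipschitz on the set of good orthogonal matrices. Suppose that $f(DQ)=-f(Q)$ for some flip $D$. Then*

$$
\mathbb P(Q\text{ is good and }|f(Q)|>C\omega)\le n^{-3}.
$$

*Proof.* Extend $f$ to a $1$-Lipschitz function on $O(n)$. Replacing it by $(f(Q)-f(DQ))/2$, we may assume that it is odd everywhere.

We have $\|DV-V\|_F\le C/\sqrt n$. Rotate the first column of $V$ to that of $DV$, and then do the same for the second. This gives $O\in SO(n)$ with $OV=DV$ and $\|O-I\|_F\le C/\sqrt n$.

The matrices $OQ$ and $DQ$ have the same distribution. Thus $\mathbb Ef(Q)=-\mathbb Ef(OQ)$, and $|\mathbb Ef|\le C/\sqrt n$. Now apply (3.3). ∎

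*Proof of Theorem 3.1.* **Step 1: a truncated iteration.** Write $\Gamma^d$ and $\Gamma^o$ for the diagonal and off-diagonal parts of $\Gamma$. Set

$$
\mathcal K=\{\Gamma\in\mathcal S:\|\Gamma^d\|\le r,\ \|\Gamma^o\|\le r\}.
$$

The Frobenius projection $\pi$ of $\mathcal S$ onto $\mathcal K$ is $1$-Lipschitz and acts separately on the two parts. For good $Q$ and any $Z'\in\mathcal S$, define

$$
N_Q(\Gamma)=e^{X(\Gamma)}Me^{-X(\Gamma)},\qquad G(\Gamma)=\Gamma+Z'-\mathcal PN_Q(\Gamma).
$$

On $\mathcal K$, the exponential series gives

$$
\|N_Q(\Gamma)-M-[X(\Gamma),M]\|\le Cr^2,\qquad\|N_Q'(\Gamma)E-[X(E),M]\|_F\le Cr\|E\|_F.\tag{3.5}
$$

It also bounds the second differential of $N_Q$ by $C$ in the Frobenius norm. By Lemma 3.3, $G$ is $\frac12$-Lipschitz on $\mathcal K$ when $r$ and $t$ are small.

Let $\Gamma(Q,Z')$ be the unique fixed point of $\pi\circ G$, and put $N(Q,Z')=N_Q(\Gamma(Q,Z'))$. The spectral norm is bounded on $\mathcal K$, so $N_Q(\Gamma)$ is $C$-Lipschitz in $Q$ for fixed $\Gamma$. Comparing two fixed point equations shows that $\Gamma(Q,Z')$ and $N(Q,Z')$ are $C$-Lipschitz in $(Q,Z')$. Uniqueness gives, for every flip $D$,

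$$
\Gamma(DQ,DZ'D)=D\,\Gamma(Q,Z')D,\qquad N(DQ,DZ'D)=D\,N(Q,Z')D .
$$

Lemma 3.4 now has the following consequence.

> $(*)$ Suppose $DZ'D=Z'$ and $D$ flips exactly one of the indices $k,l$. Outside an event of probability $2n^{-3}$, a good $Q$ satisfies $|\Gamma(Q,Z')_{kl}|,\ |N(Q,Z')_{kl}|\le C\omega$.

We apply $(*)$ below at most $5n^2$ times, to choices that do not depend on $Q$. Fix $Q\in\mathcal Q$ for which all these bounds and the conclusions of Lemma 3.2 hold. Put $\Gamma=\Gamma(Q,Z)$, and take $Z'=Z$ in $G$.

**Step 2: the off-diagonal truncation is inactive.** For each $k$, choose $k'$ with $(k,k')\notin J$, and let $D$ flip $k$ and $k'$. The matrix $(Z+DZD)/2$ is invariant under conjugation by $D$. Its Frobenius distance from $Z$ is at most $2\sqrt\Delta\,\tau$.

By $(*)$ and the Lipschitz bound, row $k$ and column $k$ of $\Gamma^o$ have Euclidean norm at most $C\sqrt\Delta\,\tau$. Their absolute sums are at most $C\Delta\tau$. Therefore

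$$
\|\Gamma^o\|\le C\varepsilon\le r/2 .
$$

A projection sends exterior points to the boundary, so $\Gamma^o=G(\Gamma)^o$.

**Step 3: the diagonal truncation is inactive.** The contraction property gives

$$
\|\Gamma\|_F\le2\|G(0)\|_F=2\|Z-\mathcal PM\|_F\le C\varepsilon\sqrt n .
$$

Let $S$ index the $m$ diagonal entries of $\Gamma$ of largest modulus, and put $\Gamma'=P_S\Gamma^d$. Then $\|\Gamma'\|\le r$. Together with Step 2, the last bound gives $\|\Gamma-\Gamma'\|\le C\varepsilon/\sqrt\eta$.

Since $\Gamma'=P_S\Gamma'P_S$, condition (3.1) gives $\|X(\Gamma')-X_0(\Gamma')\|\le Ctr$. It also bounds by $tr$ every diagonal entry of each term in (3.4), with $F=\Gamma'$. Using (3.5), we obtain

$$
|G(\Gamma)_{kk}|\le|Z_{kk}|+|M_{kk}|+Ctr+\frac{C\varepsilon}{\sqrt\eta}+Cr^2\le\frac r2,
$$

by the order in which the constants were chosen. Thus $\Gamma=G(\Gamma)$, which means that $\mathcal PN(Q,Z)=Z$.

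Put $U=e^{X(\Gamma)}Q$. Then $UBU^\top=N(Q,Z)$. Since $X(\Gamma)V=0$, we also have $UV_0=V$.

**Step 4: the remaining entries.** Let $(k,l)\notin J$. Choose $k'\ne k$ and $l'\ne l$ so that $\{k,k'\}\times\{l,l'\}$ is disjoint from $J$. Let $D_1$ flip $k,k'$, and let $D_2$ flip $l,l'$. Set

$$
Z_j=\tfrac12(Z-D_jZD_j)\quad(j=1,2),\qquad Z_0=Z-Z_1-Z_2 .
$$

Then $\|Z_j\|_F\le2\sqrt\Delta\,\tau$ for $j=1,2$. By the choice of indices, $Z_0$ and $Z_0+Z_2$ are invariant under $D_1$, and $Z_0+Z_1$ is invariant under $D_2$. Define

$$
g(a,b)=N(Q,Z_0+aZ_1+bZ_2)_{kl},\qquad0\le a,b\le1 .
$$

By $(*)$, the values $g(0,0)$, $g(1,0)$, and $g(0,1)$ have modulus at most $C\omega$.

On this square, the fixed point stays within $C\varepsilon$ of $\Gamma$, and hence in the interior of $\mathcal K$. It is therefore given by a local inverse of $\mathcal PN_Q$. The differential of $\mathcal PN_Q$ is within $1/2$ of the identity, and its second differential is bounded. The inverse function theorem gives

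$$
|\partial_a\partial_bg|\le C\|Z_1\|_F\|Z_2\|_F\le C\Delta\tau^2 .
$$

Integrating over the square yields $|g(1,1)|\le C(\omega+\Delta\tau^2)$. ∎

## 4 Solvability Analysis

To apply these theorems, we first separate the Perron part of a matrix from the rest.

**Lemma 4.1.** *Let $A$ have eigenvalues $\boldsymbol\lambda$ and singular values $\boldsymbol\sigma$, with $\sigma_1\le L\lambda_1$. Put $\beta=\frac1n\sum_{j\ge2}\lambda_j$. Then*

$$
A=\lambda_1x(x+\xi x')^\top+\beta I+B,\tag{4.1}
$$

*where $x,x'$ are orthonormal, $Ax=\lambda_1x$, $\xi\ge0$, and $1+\xi^2\le L^2$. Moreover, $B$ is traceless and*

$$
\|B+\beta I\|\le L\sigma_2,\qquad\|B\|\le2L\sigma_2,\qquad\|B_s\|_F^2\ge\nu_+,\qquad\|B_a\|_F^2\ge\nu_- .
$$

*Proof.* Take a unit eigenvector $x$ for $\lambda_1$. Since $x^\top A^\top x=\lambda_1$ and $|A^\top x|\le\sigma_1$, we can write $A^\top x=\lambda_1(x+\xi x')$ as required.

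The matrix $A'=(I-xx^\top)A$ annihilates $x$ and has eigenvalues $0,\lambda_2,\dots,\lambda_n$. For a unit vector $w\perp x$,

$$
\lambda_1|A'w|=|Ax\wedge Aw|\le\sigma_1\sigma_2 .
$$

Thus $|\beta|\le\|A'\|\le L\sigma_2$. Put $B=A'-\beta I$. Then

$$
\|B_s\|_F^2=\tfrac12(\|A'\|_F^2+\operatorname{tr}A'^2)-n\beta^2,\qquad\|B_a\|_F^2=\tfrac12(\|A'\|_F^2-\operatorname{tr}A'^2).
$$

Finally, $\|A'\|_F^2\ge\sum_{j\ge2}\sigma_j^2$, because $A-A'$ has rank one. ∎

When only the diagonal is prescribed, we can control it by moving the rank-one part.

**Theorem 4.2.** *For every $L\ge1$ there is $C$ with the following property. Let $A$ have eigenvalues $\boldsymbol\lambda$ and singular values $\boldsymbol\sigma$, with $\sigma_1\le L\lambda_1$. If (1.2) and (1.3) hold, then $A$ is orthogonally similar to a matrix with diagonal $(d_i)$ and positive off-diagonal entries.*

*Proof.* Scale so that $\lambda_1=1$, and use (4.1). In this proof $C_1$ and $c_1$ depend only on $L$ and may change from line to line.

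Put $p_i^*=d_i-\beta$. Then $\sum p_i^*=1$ and $p_i^*\ge1/(Ln)$. For a small $\theta\le1/2$ depending only on $L$, consider the compact convex set

$$
\mathcal D=\Big\{p:\sum_ip_i=1,\ |p_i-p_i^*|\le\theta p_i^*\text{ for all }i\Big\}.
$$

We first construct a positive rank-one matrix with diagonal $p$. Choose a set $S$ such that $S$ and its complement both have $p^*$-mass at least $1/(4L)$. If some $p_i^*\ge1/4$, take $S=\{i\}$. Otherwise, add indices until the mass first reaches $1/4$.

For $p\in\mathcal D$, put $\mu=\sum_{i\in S}p_i$. Let $a$ have entries $\sqrt{p_i/\mu}$ on $S$ and zero elsewhere. Let $a'$ have entries $\sqrt{p_i/(1-\mu)}$ off $S$ and zero on $S$. Write $\xi=\tan\vartheta$ with $0\le\vartheta<\pi/2$. Define $\varphi\in(0,\pi/2-\vartheta)$ by

$$
\cos(2\varphi+\vartheta)=(2\mu-1)\cos\vartheta ,
$$

and put

$$
u=\cos\varphi\,a+\sin\varphi\,a',\qquad u'=-\sin\varphi\,a+\cos\varphi\,a',\qquad W(p)=u(u+\xi u')^\top .
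$$

In the basis $a,a'$, the matrix $W(p)$ is a positive $2\times2$ matrix of rank one. Its diagonal is $(\mu,1-\mu)$ and its entries are at most $L$. Since $\mu,1-\mu\ge1/(8L)$, all four entries are bounded below. Consequently,

$$
W(p)_{ii}=p_i,\qquad W(p)_{ij}\ge c_1\sqrt{p_i^*p_j^*}.\tag{4.2}
$$

The vectors $u,u'$ are continuous in $p$ and lie within $C_1\theta$ of their values at $p^*$.

Apply Theorem 2.4 to $B$ and the frame $[x,x']$. Put $v=Qx$ and $v'=Qx'$. The $i$th entries of $u,u',v,v'$ have modulus at most $C_1\sqrt{p_i^*}$.

Let $R_1$ be the reflection with normal $v\pm u$, and let $R_2$ be the reflection with normal $R_1v'\pm u'$. Fix the signs so that both normals have length at least $\sqrt2$ at $p^*$. For small $\theta$, their lengths are at least one throughout $\mathcal D$. The product $R_2R_1$ sends $v,v'$ to $\pm u,\pm u'$. Correct these signs, where necessary, by reflections with normals $u$ and $u'$.

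We obtain a continuous orthogonal matrix $R(p)$ with $R(p)v=u$ and $R(p)v'=u'$. For each of its at most four factors, row $i$ differs from that of $I$ by at most $C_1\sqrt{p_i^*}$ in norm. By telescoping, the same holds for $R(p)$. Hence

$$
R(p)QAQ^\top R(p)^\top=W(p)+\beta I+E(p),
$$

where $E(p)$ is continuous and traceless, and

$$
|E(p)_{ij}|\le C_1\sigma_2\Big(n^{-1/2}+\sqrt{p_i^*}+\sqrt{p_j^*}\Big)\le C_1\sqrt n\,\sigma_2\sqrt{p_i^*p_j^*}.\tag{4.3}
$$

By (1.3), $\sqrt n\,\sigma_2\le1/C$. For large $C$, the map $p\mapsto p^*-\operatorname{diag}E(p)$ therefore sends $\mathcal D$ into itself. Brouwer's theorem gives a fixed point. At that point the diagonal of $W(p)+\beta I+E(p)$ is $(d_i)$. Its other entries are positive by (4.2) and (4.3). ∎

For a general pattern, we keep the rank-one part fixed and move the remainder.

**Theorem 4.3.** *For every $L\ge1$ there are $C,c>0$ with the following property. Let $A$ have eigenvalues $\boldsymbol\lambda$ and singular values $\boldsymbol\sigma$, with $\sigma_1\le L\lambda_1$ and $\nu_\pm\ge n\sigma_2^2/L$. Let $\mathcal I$ have at most $\Delta$ off-diagonal positions in each row and column, and let $k_{ij}\ge0$. Assume (1.2) and (1.4).*

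*Then $A$ is orthogonally similar to a matrix with diagonal $(d_i)$, entries $k_{ij}$ on $\mathcal I$, positive entries elsewhere, and all row sums equal to $\lambda_1$.*

*Proof.* The first two conditions in (1.4) force $\sigma_2>0$. They also force $n$ to be large when $c$ is small.

Let $e=n^{-1/2}(1,\dots,1)^\top$ and $\ell=\lfloor n/(5L^2)\rfloor$. Let $g$ have its first $\ell$ entries equal to $\sqrt{(n-\ell)/(n\ell)}$ and the others equal to $-\sqrt{\ell/(n(n-\ell))}$. Then $V=[e,g]$ is a frame, and

$$
-\frac1{2L}\le\sqrt n\,g_j\le\sqrt{10}\,L .
$$

With the notation of (4.1), the matrix $W=\lambda_1e(e+\xi g)^\top$ satisfies

$$
\operatorname{tr}W=\lambda_1,\qquad\frac{\lambda_1}{2n}\le W_{ij}\le\frac{5L^2\lambda_1}{n}.\tag{4.4}
$$

Put $b=2L\sigma_2$, $\delta=1/(11L^3)$, and $\tau=5L^2\lambda_1/(nb)$. Let $J$ be the union of $\mathcal I$, its transpose, and the diagonal. It has at most $3\Delta$ positions in each row. Define

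$$
Z_{ii}=\frac{d_i-\beta-W_{ii}}b,\qquad Z_{ij}=\frac{k_{ij}-W_{ij}}b\quad\text{on }\mathcal I,
$$

and let $Z$ vanish elsewhere.

By (1.2), $Z$ is traceless and $\bar d-\beta=\lambda_1/n$. By (1.4) and (4.4),

$$
|Z_{ij}|\le\tau\quad(i\ne j),\qquad|Z_{ii}|\le c+\tau,\qquad\tau\ge\omega,\qquad3\Delta\tau\le8Lc .
$$

For small $c$, Lemma 4.1 shows that Theorem 3.1 applies to $B/b$, with $V_0=[x,x']$. It gives an orthogonal $U$ such that

$$
UAU^\top=W+\beta I+UBU^\top
$$

has the prescribed entries. At the other positions of $J$ its entries are $W_{ij}>0$. Outside $J$, with $C_1$ depending only on $L$,

$$
|(UBU^\top)_{ij}|\le C_1b(\omega+3\Delta\tau^2)\le\frac{\lambda_1}{4n},
$$

provided that $C$ is large and $c$ is small. These entries of $UAU^\top$ are positive by (4.4). Finally, $Ux=e$ gives $UAU^\top e=\lambda_1e$. ∎

We can now state the solvability criterion.

**Corollary 4.4.** *Let $\sigma_1\le L\lambda_1$, and suppose that the data are in case (a) or case (b) of Section 1. Then the DIESP is solvable if and only if (1.1) and (1.2) hold. In case (b) with $\lambda_1=1$, the solution can be taken stochastic.*

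*Proof.* Both conditions are necessary for any matrix. Conversely, (1.1) gives a real matrix with the spectral data, by [11]. Apply Theorem 4.2 or Theorem 4.3 to it. ∎

If no entries are prescribed, we may choose a constant diagonal. Thus, when $\sigma_1\le L\lambda_1$ and $\lambda_1\ge C\sqrt n\,\sigma_2$, a nonnegative realization exists exactly when (1.1) holds and $\sum\lambda_j\ge0$.

## 5 Examples

The following examples show how far the hypotheses can be weakened.

**Example 5.1 (the gap).** Let $n=4m+1$ and $\lambda_1\ge1$. Let the other eigenvalues be $\sqrt{-1}$, $-\sqrt{-1}$, $1/2$, and $-1/2$, each repeated $m$ times. Take $\sigma_j=|\lambda_j|$ and $d_i=\lambda_1/n$. Conditions (1.1) and (1.2) hold, $\sigma_2=1$, and $\nu_\pm\ge n/10$.

A nonnegative realization must satisfy

$$
0\le\operatorname{tr}A^2=\lambda_1^2-\tfrac38(n-1).
$$

Thus the order $\sqrt n$ in Theorem 4.2 is optimal. The gap in Theorem 4.3 is optimal up to the factor $\sqrt{\log n}$.

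**Example 5.2 (the number of entries).** Take any spectral data with $\sigma_1\le L\lambda_1$, a constant diagonal, and an integer $1\le\Delta<n$. Partition the indices into $\lceil n/(\Delta+1)\rceil$ blocks of size at most $\Delta+1$. Prescribe zero at every off-diagonal position within a block.

Suppose a solution $A$ exists. Each block $T$ gives the principal submatrix $\bar dI$. Some block has size at least two, so $\bar d\le\sigma_2$. By Lemma 4.1, $A=xy^\top+A'$ with $x^\top y=\lambda_1$ and $\|A'\|\le L\sigma_2$. Hence

$$
x_T^\top y_T\le\|x_Ty_T^\top\|\le(L+1)\sigma_2 .
$$

Summing over the blocks gives

$$
\Delta+1\le\frac{2(L+1)\,n\sigma_2}{\lambda_1}.
$$

The bound on $\Delta$ in Theorem 4.3 therefore has the right order for all spectral data covered by that theorem.

**Example 5.3 (the diagonal and nondegeneracy).** Let $\boldsymbol\lambda=\boldsymbol\sigma=(\lambda_1,1,\dots,1)$. Since $\sum|\lambda_j|^2=\sum\sigma_j^2$, every realization is normal. It therefore equals $I+(\lambda_1-1)xx^\top$ for a unit vector $x$.

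Its diagonal entries are at least $1$, whereas $\bar d-\lambda_1/n=1-1/n$. So the factor $1-1/L$ in (1.3) cannot be replaced by $1$, however large the gap.

Here $\nu_-=0$, and no realization has $A_{12}\ne A_{21}$. So the nondegeneracy hypothesis in Theorem 4.3 cannot be omitted.

## 6 Conclusions

Under the gap and size conditions of cases (a) and (b), the Weyl–Horn and trace conditions decide the DIESP. In these ranges, every real matrix with the spectral data can be brought to a solution by orthogonal similarity. This establishes the existence assumed by the two-step method of [2], although it does not prove that the iteration of [2] converges.

We have not optimized the constants, and we make no claim about the small numerical examples in [2]. We also do not know whether the factor $\sqrt{\log n}$ can be removed from Theorem 4.3. Example 5.1 shows that below the scale $\sqrt n\,\sigma_2$, conditions beyond (1.1) and (1.2) are needed.

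## A Appendix

### A.1 Proof of Lemma 3.2

Each $Y\in\mathcal Y\cup\{M\}$ has the form $QY_0Q^\top$, with $Y_0$ fixed, traceless, and of norm at most one. It is therefore a $2$-Lipschitz function of $Q$. On $\mathcal Q$, the matrix $V^\top YV$ is constant. Averaging over the stabilizer of $V$ gives

$$
\mathbb EY=V(V^\top YV)V^\top+\zeta\Pi,\qquad\zeta=\frac{\operatorname{tr}(\Pi Y)}{n-2},\qquad|\zeta|\le\frac2{n-2}.
$$

In particular, $|\mathbb EM_{ij}|\le C/n$. By (3.3) and a union bound, $|M_{ij}|\le C\omega$ for all $i,j$, with probability at least $1-1/n$.

**Condition (3.1).** For $|S|\le m$, we have $\|P_SV\|^2\le m/(\delta n)$. If $\eta$ is small and $n$ is large, both $\|P_SV\|$ and $\|P_S\mathbb EY\|$ are at most $t/2$.

It remains to bound $P_S(Y-\mathbb EY)P_{S'}$ and $P_S(Y-\mathbb EY)V$. It suffices to take $|S|=|S'|=m$. We use two standard facts about nets. The unit ball of an $h$-dimensional normed space has a $\frac14$-net of size at most $9^h$. The norm of a bilinear form is at most twice its largest modulus on two such nets.

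By (3.3), the probability that one of these matrices has norm greater than $t/2$ is at most

$$
C\,(9en/m)^{2m}\exp(-c_0nt^2),
$$

where $c_0>0$ is absolute. This tends to zero with $n$ when $\eta$ is small enough in terms of $t$.

**Condition (3.2).** Put $\rho=\sqrt{2\Delta/m}$. Fix $E,E'\in\mathcal B$, and let $f(Q)=\langle E',YEY'\rangle$. Since $\|E\|\le\rho$ and $\|E'\|_F\le1$, the function $f$ is $4\rho$-Lipschitz.

To estimate its mean, replace $Y$ by $Y^\circ=\Pi Y\Pi-\zeta\Pi$, and do the same for $Y'$. We have $\|Y-Y^\circ\|_F\le3$ and $\|Y^\circ\|\le2$, so this changes $f$ by at most $C\rho$.

Work in an orthonormal basis of the range of $\Pi$. Since $n-2>4$, invariance under $SO(n-2)$ gives

$$
\mathbb E\,Y^\circ_{ik}Y'^\circ_{lj}=a_1\delta_{ik}\delta_{lj}+a_2\delta_{il}\delta_{kj}+a_3\delta_{ij}\delta_{kl},
$$

with Kronecker symbols on the right. The off-diagonal entries in a row of $Y^\circ$ have the same distribution, so each has second moment at most $4/(n-3)$. The same holds for $Y'^\circ$. Hence $|a_2|,|a_3|\le C/n$. Since $Y^\circ$ is traceless, $(n-2)a_1+a_2+a_3=0$, and so $|a_1|\le C/n$.

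The compressions $\Pi E\Pi$ and $\Pi E'\Pi$ have Frobenius norm at most one. Their traces have modulus at most $\sqrt m+2$. Therefore

$$
|\mathbb Ef|\le C(\rho+m/n)\le t/4
$$

when $\eta$ and $\varepsilon$ are small.

The set $\mathcal B$ is the unit ball of a normed space of dimension at most $n\Delta$. Apply (3.3), with deviation $t/4$, to all pairs in a $\frac14$-net of this ball. The probability that (3.2) fails is at most

$$
C\,9^{2n\Delta}\exp(-c_0nt^2m/\Delta).
$$

Since $\Delta^2\le\varepsilon^2n$ and $m\ge\eta n$, this is at most $Ce^{-n}$ for small $\varepsilon$.

Finally, decreasing $\varepsilon$ forces $n$ to be large enough that the three failure probabilities sum to at most $1/4$. ∎

## References

1. H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* 22, 1976.
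2. C.-Y. Chiang, M. M. Lin, and X.-Q. Jin. Riemannian inexact Newton method for structured inverse eigenvalue and singular value problems. arXiv:1810.06775.
3. A. Clark, B. A. Curtis, E. K. Gnang, and L. Hogben. Apportionable matrices and gracefully labelled graphs. Preprint, 2023.
4. R. Ellard and H. Šmigoc. Diagonal elements in the nonnegative inverse eigenvalue problem. arXiv:1702.02650.
5. P. A. Fillmore. On similarity and the diagonal of a matrix. *Amer. Math. Monthly* 76, 1969.
6. S. Guo, E. X. Fang, and J. Lu. Vector balancing via directional total variation. arXiv:2609.11189.
7. W. Guo. Eigenvalues of nonnegative matrices. *Linear Algebra Appl.* 266, 1997.
8. D. Hershkowitz. Existence of matrices with prescribed eigenvalues and entries. *Linear Multilinear Algebra* 14, 1983.
9. A. Horn. On the eigenvalues of a matrix with prescribed singular values. *Proc. Amer. Math. Soc.* 5, 1954.
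10. C. R. Johnson, C. Marijuán, P. Paparella, and M. Pisonero. The NIEP. arXiv:1703.10992.
11. C.-K. Li and R. Mathias. Construction of matrices with prescribed singular values and eigenvalues. *BIT* 41, 2001.
12. E. S. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.
13. L. Mirsky. Matrices with prescribed characteristic roots and diagonal elements. *J. London Math. Soc.* 33, 1958.
14. G. W. Soules. Constructing symmetric nonnegative matrices. *Linear Multilinear Algebra* 13, 1983.
15. H. Weyl. Inequalities between the two kinds of eigenvalues of a linear transformation. *Proc. Nat. Acad. Sci. USA* 35, 1949.
16. S.-J. Wu and M. T. Chu. Solving an inverse eigenvalue problem with triple constraints on eigenvalues, singular values, and diagonal elements. *Inverse Problems* 33, 2017.
17. S.-J. Wu and M. M. Lin. Method of successive projections for nonnegative inverse singular value problems with prescribed structure. arXiv:1312.2731.
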